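# Popular Critical Matchings in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a bipartite graph with $m$ edges in which every vertex has a lower quota, an upper quota and a strict ranking of its neighbours. A many-to-many matching is *critical* if it leaves as few lower-quota positions empty as possible. Nasre, Nimbhorkar, Ranjan and Sarkar gave an $O(m^2)$-time algorithm that finds a largest matching that is popular among the critical ones. We give a randomized algorithm that is always correct and, with high probability, takes $m\,\mathrm{polylog}\,m$ time. The same bound holds for popular maximum matchings, and for popularity among the critical matchings of maximum utility when the edge utilities are polynomially bounded integers. We encode the instance as a comparator network with feedback and additive offsets, and we show how to find an equilibrium of this network in near-linear time.

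## 1. Introduction

This paper is about the time needed to compute a good many-to-many matching when both sides have preferences and lower quotas. In course allocation, for example, students need a minimum number of courses and courses need a minimum enrolment. A stable matching can be found in linear time [7], but it ignores lower quotas. A flow computation meets the lower quotas as far as possible, but it ignores preferences. Nasre, Nimbhorkar, Ranjan and Sarkar [15] showed that *popularity* reconciles the two requirements, at the price of quadratic running time. We show that near-linear time suffices.

An instance is a bipartite graph $G=(\mathcal A\cup\mathcal B,E)$ with $m$ edges and no isolated vertices. Each vertex $v$ ranks its neighbours strictly and has integer quotas $0\le q^-(v)\le q^+(v)$, with $q^+(v)\ge1$. A *matching* is a set $M\subseteq E$ in which the set $M(v)$ of partners of each $v$ has size at most $q^+(v)$. Writing $r^+=\max(r,0)$ for a number $r$, the *deficiency* of $M$ is
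$$\mathrm{def}(M)=\sum_v\bigl(q^-(v)-|M(v)|\bigr)^+ .$$

**Definition 1 (Critical matching).** A matching is *critical* if its deficiency is minimum.

**Popularity:** To compare matchings $N$ and $M$, a vertex $v$ pads the smaller of $N(v)\setminus M(v)$ and $M(v)\setminus N(v)$ with copies of a symbol $\bot$, which it ranks last. It then pairs the two sets by an arbitrary bijection. A pair votes $+1$ if $v$ prefers its $N$-member, and $-1$ otherwise. A choice **corr** of these bijections is a *correspondence function*, and $\Delta(N,M,\mathbf{corr})$ is the total vote.

**Definition 2 (Popular matching).** A matching $M$ in a set $\mathcal M$ of matchings is *popular in* $\mathcal M$ if $\Delta(N,M,\mathbf{corr})\le0$ for all $N\in\mathcal M$ and all **corr**.

**Our results:** The notation $\tilde O$ hides polylogarithmic factors. The algorithms in the three theorems below are randomized. Their output is always correct, and their time bounds hold with high probability.

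**Theorem 1.** *In a many-to-many instance with strict preferences and two-sided lower quotas, a maximum size matching among those popular in the set of critical matchings can be computed in $\tilde O(m)$ time.*

When $q^-=q^+$, the critical matchings are the maximum matchings. So Theorem 1 also finds a *popular maximum matching* in $\tilde O(m)$ time. Even in the one-to-one case, the best published bound that we know for this problem is Kavitha's $O(m\,|\mathcal A\cup\mathcal B|)$ [10].

Theorem 1 is the zero-utility case of the next result. Given edge utilities, call a matching *optimal* if it is critical and has maximum total utility among the critical matchings.

**Theorem 2.** *Suppose in addition that the edges have integer utilities of absolute value $m^{O(1)}$. In $\tilde O(m)$ time one can compute a matching $M$ that is popular in the set of optimal matchings. Moreover, every matching $N$ popular in this set has $|N(v)|\le|M(v)|$ for all $v$.*

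Both theorems come from a fixed-point problem. A *comparator network* has $n$ gates, each with input ports $\mathrm{in}_1,\mathrm{in}_2$ and output ports $\mathrm{hi},\mathrm{lo}$. Its *wires* form a bijection from all output ports to all input ports, and each wire has an integer *offset*. A *state* assigns real values to the ports so that

- the value at the end of each wire is the value at its start plus its offset, and
- $\mathrm{hi}+\mathrm{lo}=\mathrm{in}_1+\mathrm{in}_2$ at each gate.

A state is *feasible* if $\mathrm{hi}\ge\max(\mathrm{in}_1,\mathrm{in}_2)$ at every gate. It is an *equilibrium* if equality holds at every gate, so that each gate sorts its inputs.

**Theorem 3.** *Let a comparator network with $n$ gates be given, together with a bound $1\le U\le n^{O(1)}$. Suppose that the offsets, and the values of some feasible state, are at most $U$ in absolute value. Then an integral equilibrium exists and can be found in $\tilde O(n)$ time.*

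**Challenges in reaching near-linear time:** The proposal algorithms of [10, 15] give each vertex a level and raise it one unit at a time. Consider a path $b_1,a_1,b_2,a_2,\dots,b_k,a_k$ with all quotas equal to one, in which $a_i$ and $b_{i+1}$ rank each other first. The final levels must increase strictly along the path, so these algorithms take $\Omega(k^2)$ steps. Fast flow algorithms do not apply directly either, because the edge weights that certify the popularity of $M$ depend on $M$.

We compute all levels together by an interior point method with $O(\log m)$ rounds. There are two obstacles.

- Cloning vertices to handle quotas takes quadratic space and may use an edge twice, a difficulty noted in [15]. We use recursive sorting and a three-gate edge gadget instead.
- The values in a comparator network are at once a flow, since gates conserve them, and a potential, since gates compare them. In each round we separate these two roles on an auxiliary graph of balanced trees. There the roles are linked only by local equations, and errors in those equations grow by only a logarithmic factor.

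**Related work:** Popularity is due to Gärdenfors [8]. Without lower quotas, Brandl and Kavitha [2] find a maximum size popular many-to-many matching in linear time. Popular maximum matchings with capacities were treated in [16], one-sided lower quotas in [14], and one-to-one critical matchings in [11]. Later work gave polynomial algorithms for popular maximum-weight matchings under matroid constraints [5] and for minimum-cost popular perfect many-to-many matchings [12]. Our certificate of popularity is a variant of the level certificates of [2, 10, 15].

Several other ideas come from earlier work. Subramanian [21] described stable matchings as fixed points of networks, and Feder, Megiddo and Plotkin [6] applied an interior point method to stable matching. Huang and Kavitha [9] exploited the self-duality of the linear program for popular fractional matchings. Our threshold rounding follows Teo and Sethuraman [22], and our neighbourhood of the central path is that of [13].

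For flows, Chen et al. [4] obtained almost-linear time by measuring interior point steps in $\ell_1$, and a recent preprint [23] obtains near-linear time. Like [23], we repair inexact flows using congestion approximators, which go back to Sherman [20]. We do not use the algorithms of [4, 23], and we claim nothing new about flows.

## 2. Our algorithm

We first give the idea. Each position of a vertex is a register holding a level. The vertex scans its edges from best to worst and offers each edge its cheapest position. An edge is selected if the two offers are cheap enough, and this makes both positions one unit more expensive. After the scan all positions become one unit cheaper, and the scan repeats. We look for values that reproduce themselves.

We replace each $q^\pm(v)$ by $\min(q^\pm(v),\deg v)$. This changes neither the matchings nor the votes, and it changes all deficiencies by the same constant. Let $W$ be an integer bound on the absolute utilities, and put
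$$\Omega=m+1,\qquad \Pi=2mW+1,\qquad \mathrm{val}(N)=\mathrm{util}(N)-\Pi\,\mathrm{def}(N).$$
The optimal matchings are exactly the maximizers of val.

### 2.1. Registers and instructions

A *register* is a cyclic sequence of instructions, with a value carried from each instruction to the next. An instruction on two registers occurs in both sequences. No global order of the instructions is assumed.

Adding an integer to a register is an offset. The instruction $\mathrm{MOVE}(J\to I,k)$ transfers the amount $(J-I+k)^+$ from $J$ to $I$. It is a single gate, with $\mathrm{in}_1=I-k$ and $\mathrm{in}_2=J$, after which $I$ holds $\mathrm{hi}+k$ and $J$ holds $\mathrm{lo}$. For $k=0$ it is an ordinary comparator. In a feasible state a MOVE transfers at least the stated amount, and in an equilibrium it transfers exactly that amount.

We also need $\mathrm{UNIT}(J\to I,k)$, which transfers $\min(1,(J-I+k)^+)$. We implement it with two private registers $P,Q$:
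$$\mathrm{MOVE}(P\to I,k);\quad \mathrm{MOVE}(J\to Q,0);\quad P\leftarrow P+1;\quad \mathrm{MOVE}(P\to Q,0);\quad Q\leftarrow Q-1 .$$

**Lemma 4.** *In an integral equilibrium this gadget acts as* UNIT. *In a feasible state it can transfer either $0$ or $1$, whatever the values of $I$ and $J$.*

*Proof.* Since $P$ and $Q$ return to their initial values, the three amounts are $x,x,1-x$ for some $x$. In terms of the initial values, an equilibrium satisfies
$$x=(P-I+k)^+,\qquad x=(J-Q)^+,\qquad 1-x=(P-Q+1-2x)^+ .$$
Thus an integral $x$ is $0$ or $1$. If $x=0$, then $J\le Q=P\le I-k$, so $J-I+k\le0$. If $x=1$, then $P=I-k+1$, $Q=J-1$ and $P\le Q+1$, so $J-I+k\ge1$.

For feasibility the three equations become inequalities "$\ge$". These hold for both $x=0$ and $x=1$ when $Q=-P=|I|+|J|+|k|$. ∎

### 2.2. Construction of the network

Add a vertex $a_0$ to the $\mathcal A$-side and a vertex $b_0$ to the $\mathcal B$-side. Join each original vertex $v$ to the new vertex on the opposite side by $q^+(v)$ parallel *spare* edges. Of these, $q^-(v)$ are *dummy* edges and the rest are *last-resort* edges. Join $a_0$ and $b_0$ by $m+2$ parallel edges.

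Each original vertex lists its edges of $E$ in order of preference, followed by its spare edges. The new vertices list their edges arbitrarily. Set $q(v)=q^+(v)$ for original vertices, and
$$q(a_0)=1+\sum_{b\in\mathcal B}q^+(b),\qquad q(b_0)=1+\sum_{a\in\mathcal A}q^+(a).$$
Let $\delta_v=0$ for $v\in\mathcal A$ and $\delta_v=1$ for $v\in\mathcal B$. Each edge gets a constant $k(e)$.

| edge $e$ | $k(e)$ |
|---|---|
| $e\in E$ | $\Omega\cdot\mathrm{util}(e)$ |
| last-resort edge of $v$ | $-\delta_v$ |
| dummy edge of $v$ | $-\delta_v-\Omega\Pi$ |
| edge $a_0b_0$ | $0$ |

A vertex $v$ owns $q(v)$ registers. An edge $e=(a,b)$ is the instruction $\mathrm{UNIT}(J\to I,k(e)+1)$, where $I$ and $J$ are the first registers of $a$ and $b$. We call $e$ *selected* if this instruction transfers $1$.

A vertex $v$ on the $\mathcal A$-side arranges its instructions by a recursive procedure $\mathrm{Serve}_i$, applied to a block of at most $2^i$ consecutive edges of its list. Empty blocks are skipped. For $i=0$ the procedure is the UNIT of the single edge. For $i>0$ it is as follows.

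1. Sort the first $\min(q(v),2^i)$ registers in increasing order.
2. Apply $\mathrm{Serve}_{i-1}$ to the first $2^{i-1}$ edges of the block (or to all of them, if there are fewer).
3. Sort the same registers again.
4. Apply $\mathrm{Serve}_{i-1}$ to the remaining edges.

The vertex serves its whole list with the least possible $i$, and then subtracts $1$ from each register. A vertex on the $\mathcal B$-side does the same, except that it sorts in decreasing order and adds $1$. With Batcher's sorting networks [1], which sort $r$ values with $O(r\log^2r)$ comparators, the resulting network $\mathcal N_G$ has $O(m\log^3m)$ gates.

For $e=(a,b)$, let $t_a(e)$ be the value with which the register of $a$ enters the UNIT of $e$. Let $t_b(e)$ be *minus* the corresponding value for $b$. In an integral equilibrium,
$$e\text{ is selected}\iff t_a(e)+t_b(e)\le k(e).\tag{1}$$

**Lemma 5.** *Suppose that the comparators of $v$ sort exactly and that each* UNIT *at $v$ transfers $0$ or $1$. Then each* UNIT *acts on a register of minimum value if $v$ is on the $\mathcal A$-side, and of maximum value otherwise. If the registers of $v$ also return to their initial values, then exactly $q(v)$ edges at $v$ are selected, and*
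$$t_v(e)\le t_v(e')\le t_v(e)+1\quad\text{whenever $e$ precedes $e'$ in the list of $v$.}\tag{2}$$

*Proof.* By symmetry let $v$ be on the $\mathcal A$-side. We claim that on entry to $\mathrm{Serve}_i$, each of the first $\min(q(v),2^i)$ registers is at most every later register. This is vacuous for the outermost call, and step 1 establishes it for step 2.

Step 2 leaves at least $2^{i-1}$ of the first $2^i$ registers untouched when $q(v)>2^i$. Their values are still at most all the later ones, so step 3 establishes the claim for step 4. When $q(v)\le 2^i$, step 3 sorts all registers and the claim is immediate. The case $i=0$ is the first assertion.

The sum of the registers rises by one for each selected edge and finally drops by $q(v)$, which gives the count. Their minimum never decreases during the scan and finally drops by one, which gives (2). ∎

**Lemma 6.** *The network $\mathcal N_G$ has a feasible state with values of size $m^{O(1)}$. In every integral equilibrium, the values entering the* UNIT*s from $a_0$ and $b_0$ all lie in one interval of length $2$.*

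*Proof.* Select all spare edges and one edge $a_0b_0$, so that each $v$ has $q(v)$ selected edges. Start all vertex registers at $0$ and sort exactly. On the $\mathcal A$-side a minimum register is raised each time, so all registers equal $1$ before the final subtraction. The $\mathcal B$-side is symmetric. Lemma 4 completes this to a feasible state.

In an integral equilibrium, suppose that $r$ edges of $E$ are selected. Counting at the vertices of $\mathcal A$ and at $b_0$ shows that $r+1$ of the $m+2$ edges $a_0b_0$ are selected. So one of them is selected and one is not.

By (2), the values from $a_0$ span an interval of length at most $1$, and so do those from $b_0$. By (1), the value from $a_0$ is at most the value from $b_0$ on the selected edge, and is larger on the unselected edge. Hence the two intervals meet. ∎

### 2.3. Computing the matching

**Algorithm 1.**

1. Build $\mathcal N_G$ and find an integral equilibrium by Theorem 3.
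2. Add a common integer to all values so that those entering the UNITs from $a_0$ and $b_0$ lie in $[-2,0]$.
3. Delete $a_0$, $b_0$ and the edges between them. Treat each UNIT as a single instruction, and give the UNIT of every spare edge the constant $0$ in place of its deleted input.
4. While the value on some wire is smaller than the value that the preceding instruction produces for it, raise it to that value.
5. Return the set $M$ of selected edges of $E$.

**Lemma 7.** *Algorithm 1 takes $\tilde O(m)$ time with high probability. At its end, every original vertex $v$ has exactly $q^+(v)$ selected edges and satisfies (2). Every edge of $E$ satisfies (1), and a spare edge $e$ of $v$ is selected if and only if $t_v(e)\le k(e)$.*

*Proof.* Each instruction is a monotone map that commutes with adding a common constant to its inputs. For UNIT this holds because its outputs are $\mathrm{median}(I,J+k,I+1)$ and $\mathrm{median}(J-1,I-k,J)$.

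Let $Y$ be the vector of wire values after step 3. Let $F(Y)$ be the vector that the instructions produce from $Y$. The deleted inputs lay in $[-2,0]$, so
$$Y\le F(Y)\qquad\text{and}\qquad F(Y+2)\le Y+2 .$$
By monotonicity, the current vector $Y'$ in step 4 always satisfies $Y'\le F(Y')$ and $Y'\le Y+2$. Each wire is therefore raised at most twice. With a queue of wires to recheck, step 4 takes time linear in the size of the network and ends with $Y'=F(Y')$.

The remaining assertions follow from Lemma 5 and the definition of UNIT. ∎

## 3. Criticality and popularity of $M$

One inequality gives criticality, popularity and maximum size.

**Lemma 8.** *For every matching $N$ and every correspondence function,*
$$\Delta(N,M,\mathbf{corr})\le2\Omega\bigl(\mathrm{val}(M)-\mathrm{val}(N)\bigr)-\sum_v\bigl(|N(v)|-|M(v)|\bigr)^+ .$$

*Proof.* If a dummy edge of $v$ is selected, then by (2) every last-resort edge $e$ of $v$ has $t_v(e)\le-\delta_v-\Omega\Pi+1\le k(e)$, and so is selected too. We can thus order the spare edges of $v$, with last-resort edges first, so that the selected ones form a prefix. This prefix has length $q^+(v)-|M(v)|$.

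Extend $M$ by this prefix, and extend $N$ by the prefix of length $q^+(v)-|N(v)|$. In each extension, the number of dummy edges at $v$ is the deficiency of $v$. The spare edges in which the extensions differ play the role of the copies of $\bot$.

At $v$, the correspondence now pairs each *entering* edge $e'$ (in the extension of $N$ only) with a *leaving* edge $e$ (in the extension of $M$ only). By (2), the vote of this pair is at most
$$2t_v(e)+\bigl(1-2t_v(e')\bigr).$$
Indeed, this quantity is at least $1$ if $e'$ precedes $e$, and at least $-1$ otherwise. Charge the first term to $e$ and the second to $e'$.

By (1), a leaving edge $e\in E$ is charged at most $2k(e)$ by its two ends together. An entering edge $e\in E$ is charged at most $2-2(k(e)+1)=-2k(e)$. So the edges of $E$ contribute at most $2\Omega(\mathrm{util}(M)-\mathrm{util}(N))$.

A leaving spare edge is charged at most $2k(e)$, and an entering one at most $-2k(e)-1$. Put $d_v=|N(v)|-|M(v)|$. At $v$ there are $d_v^+$ leaving spare edges and $(-d_v)^+$ entering ones. So the spare edges contribute at most
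$$2\Omega\Pi\bigl(\mathrm{def}(N)-\mathrm{def}(M)\bigr)-\sum_v2\delta_vd_v-\sum_v(-d_v)^+ .$$
Since $G$ is bipartite, $\sum_v2\delta_vd_v=2(|N|-|M|)=\sum_vd_v$. Finally, $d_v+(-d_v)^+=d_v^+$. Adding the two contributions proves the lemma. ∎

*Proof of Theorems 1 and 2.* At most $\sum_vq^+(v)\le2m$ votes are cast in any comparison. If $\mathrm{val}(N)>\mathrm{val}(M)$, Lemma 8 gives $\Delta(N,M,\mathbf{corr})\le-2\Omega<-2m$, which is impossible. So $M$ is optimal.

For optimal $N$ the lemma gives $\Delta(N,M,\mathbf{corr})\le0$, so $M$ is popular among the optimal matchings. If $|N(v)|>|M(v)|$ for some $v$, the inequality is strict, so $M$ defeats $N$ and $N$ is not popular. The time bound is in Lemma 7. ∎

## 4. Equilibrium of a comparator network

In this section we prove Theorem 3. We use one published result and one lemma, which is proved in Section 5.

Consider an undirected graph with capacities $c$ and arbitrarily oriented edges. A *flow* $f$ is a real vector on the edges, and its *congestion* is $\max_h|f_h|/c_h$. A *demand* is a vector on the vertices with sum zero. A flow *meets* it if it equals the net inflow at every vertex. The total capacity of the edges with exactly one end in $S$ is $c(\partial S)$.

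**Theorem 9 (Räcke, Shah and Täubig [19]; Peng [18, Theorem 3.3 and Corollary 3.4]).** *Consider a connected graph with $O(n)$ edges and positive capacities whose ratios are at most $n^{O(1)}$. For some $\alpha=\mathrm{polylog}\,n$, each of the following can be computed in $\tilde O(n)$ time with high probability.*

1. *A family $\mathcal C$ of nonempty proper vertex sets, with each vertex in at most $\alpha$ of them, that has this property: every demand whose sum over each $S\in\mathcal C$ is at most $c(\partial S)$ in absolute value is met by a flow of congestion at most $\alpha$.*
2. *For a given demand, a flow that meets it with at most twice the minimum congestion.*

**Lemma 10.** *Let $Ax\ge b$ be a system with at most $R$ variables and $R$ inequalities. Suppose that all entries of $A$ and $b$ are $O(1)$ in absolute value, that each row and column of $A$ has $\mathrm{polylog}\,R$ nonzero entries, and that some solution has $\|x\|_1\le R$. For $\eta=1/\mathrm{polylog}\,R$, a vector $x$ with entries of size $\tilde O(R)$ and with $Ax\ge b-\eta\mathbf 1$ can be found deterministically in $\tilde O(R)$ time.*

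### 4.1. Slacks and the gap

For a state $y$, define at each gate $j$ the *slacks*
$$x_j=\mathrm{hi}-\mathrm{in}_1,\qquad s_j=\mathrm{hi}-\mathrm{in}_2,$$
and put $\mathrm{gap}(y)=\sum_jx_js_j$. A state is feasible when $x,s\ge0$. The equilibria are the feasible states with gap zero.

**Lemma 11.** *Any two states $y,y'$ satisfy $\sum_j(x'_j-x_j)(s'_j-s_j)=0$. Equivalently,*
$$\sum_j(x_js'_j+x'_js_j)=\mathrm{gap}(y)+\mathrm{gap}(y').\tag{3}$$

*Proof.* The equation $\mathrm{hi}+\mathrm{lo}=\mathrm{in}_1+\mathrm{in}_2$ implies
$$\mathrm{hi}^2+\mathrm{lo}^2-\mathrm{in}_1^2-\mathrm{in}_2^2=2(\mathrm{hi}-\mathrm{in}_1)(\mathrm{hi}-\mathrm{in}_2).$$
Apply this to $y'-y$ and sum over the gates. The left sides cancel, because $y'-y$ has the same value at both ends of each wire. ∎

**Lemma 12.** *If some state has positive slacks, then for every $\nu>0$ there is a feasible state with $x_js_j=\nu$ for all $j$.*

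*Proof.* Differences of states are the circulations in the digraph of $n$ gates and $2n$ wires. If this digraph has $r$ components, they form a space of dimension $n+r$. The differences that change no slack are those that are constant on each component. So the possible slack changes $(\dot x,\dot s)$ form a space $\mathcal L$ of dimension $n$.

By (3), applied with the given state, the gap is an affine function of the slacks with positive coefficients. Hence $\mathrm{gap}/\nu-\sum_j\ln(x_js_j)$ attains its minimum over the states with positive slacks. At the minimum,
$$\sum_j\Bigl(\frac1\nu-\frac1{x_js_j}\Bigr)(s_j\dot x_j+x_j\dot s_j)=0\qquad\text{for all }(\dot x,\dot s)\in\mathcal L .$$

The map $(\dot x,\dot s)\mapsto(s_j\dot x_j+x_j\dot s_j)_j$ is injective on $\mathcal L$. Indeed, on its kernel Lemma 11 gives $0=\sum_j\dot x_j\dot s_j=-\sum_j(s_j/x_j)\dot x_j^2$. So the map is onto $\mathbb R^n$, and $x_js_j=\nu$ for all $j$. ∎

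### 4.2. Reducing the gap

The next lemma is the main step.

**Lemma 13.** *Let the network be connected, and let $\mu$ be an integer power of $4$. Let $y$ be a state with gap $\gamma$ and with positive slacks of size at most $n^{O(1)}\sqrt\mu$. Suppose that*
$$x_js_j\ge\mu\ \text{ for all }j,\qquad 16n\mu\le\gamma\le64n\mu .$$
*In $\tilde O(n)$ time, with high probability, one can compute a state with positive slacks, with $x_js_j\ge\mu$ for all $j$, and with gap at most $3\gamma/4$.*

*Proof.* Divide all values and offsets by $\sqrt\mu$, so that $\mu=1$. For this proof only, name the inputs of each gate so that $x_j\le s_j$. Put $\rho_j=x_js_j$. Then $\rho_j\ge1$ and $s_j\ge1$.

**The auxiliary graph.** Gate $j$ has two *passages*. The passage $\mathrm{in}_1\to\mathrm{hi}$ adds $x_j$ to the value, and the passage $\mathrm{in}_2\to\mathrm{lo}$ subtracts $x_j$. The wires join the passages into disjoint cycles, which we call *strands*.

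Cut each strand at one wire, and build a balanced binary tree whose leaves are its passages in order. Orient the tree edges towards the root and give them capacity $1$. For each gate $j$, add an edge $j$ from its second passage to its first, with capacity $c_j=1/s_j$. The resulting graph $H$ is connected and has $O(n)$ edges.

A difference of states $\dot y=y'-y$ defines a circulation $f$ and a potential $\pi$ on $H$:

- On a gate edge, $f_j=\dot x_j$.
- On a tree edge, $f$ is the signed sum of the $\dot x_j$ over the passages below it.
- At a tree node, $\pi$ is the value of $\dot y$ entering the leftmost passage below it.

Flow is conserved at each root because the strand closes up. Write $d_h=\pi(\text{head of }h)-\pi(\text{tail of }h)$. Then $\dot s_j=f_j+d_j$. Moreover, the edges $\ell,r$ from the left and right children of any node satisfy
$$d_\ell=0,\qquad d_r=-f_\ell.\tag{4}$$

This correspondence is stable in the reverse direction. Let $f$ be any circulation, and let $\pi$ satisfy each equation (4) up to an error $\epsilon'$. On each strand, start with the value of $\pi$ at the root and add $\pm f_j$ at each passage. The strand closes up, so this defines a difference of states $\dot y$. Summing (4) along a root-to-leaf path shows that the value entering each passage is within $O(\epsilon'\log n)$ of $\pi$ at its leaf. Hence
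$$\dot x_j=f_j,\qquad \dot s_j=f_j+d_j+O(\epsilon'\log n).\tag{5}$$

**A linear system for the step.** Compute the family $\mathcal C$ of Theorem 9 for $H$. Define a matrix $C$ by $C_{S,h}=c_h/c(\partial S)$ if $h$ enters $S\in\mathcal C$, by the negative of this if $h$ leaves $S$, and by $0$ otherwise.

We use the scaled variables $F_h=f_h/c_h$ and $D_h=c_hd_h$. In these variables, the ratios $x'_j/x_j$ and $s'_j/s_j$ are the affine expressions
$$a_j=1+F_j/\rho_j,\qquad b_j=1+F_j/s_j^2+D_j .$$
Consider the following system in $F$, $D$ and further variables $Y\in\mathbb R^{\mathcal C}$ and $\sigma\in\mathbb R^n$:
$$\begin{gathered}CF=0,\qquad D=C^{\mathsf T}Y,\qquad D_\ell=0,\quad D_r=-F_\ell\ \text{ at each internal tree node},\\ a_j\ge0,\quad b_j\ge0,\quad \sigma_j=a_j+b_j\ge4/\rho_j\ \text{ at each gate},\qquad \sum_j\frac{\rho_j}{\gamma}\,\sigma_j\le\frac54 .\end{gathered}\tag{6}$$

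**The system has a solution of $\ell_1$-norm $\tilde O(n)$.** Let $y'$ be the state of Lemma 12 with $\nu=4$, and take $F,D,\sigma$ from $y'-y$. Then $CF=0$ and the tree equations hold. Since $a_jb_j=4/\rho_j$, we have $\sigma_j\ge4/\sqrt{\rho_j}\ge4/\rho_j$. By (3),
$$\sum_j\rho_j\sigma_j=\gamma+4n\le5\gamma/4=O(n).$$

On gate edges, $|F_j|\le\rho_j(a_j+1)$ and $|D_j|\le b_j+1+|F_j|$. So these entries, and those of $\sigma$, have total size $O(n)$. Each $f_j$ contributes to $O(\log n)$ tree edges, and $|f_j|\le|F_j|$. Together with (4), this gives $\|F\|_1+\|D\|_1=O(n\log n)$.

It remains to find $Y$. For any scaled flow $F'$, Theorem 9 gives a scaled flow $F''$ that meets the same demand and has $\|F''\|_\infty\le\alpha\|CF'\|_\infty$. Since $D$ comes from a potential,
$$\langle D,F'\rangle=\langle D,F''\rangle\le\alpha\|D\|_1\|CF'\|_\infty .$$
By linear programming duality, $D=C^{\mathsf T}Y$ for some $Y$ with $\|Y\|_1\le\alpha\|D\|_1$.

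**Making the system sparse.** Call a matrix *averaging* if each row is a probability vector and each column has one nonzero entry. Such a matrix and its transpose increase neither the $\ell_1$-norm nor the $\ell_\infty$-norm. By repeatedly merging the entries of each row in pairs, we can write it as a product of logarithmically many averaging matrices with at most two nonzero entries per row.

The last constraint of (6) is given by a one-row averaging matrix. Also $C=C_2C_1$, where $C_2$ is averaging and $C_1$ makes a signed copy of $F_h$ for each set $S$ that $h$ crosses. Each edge has at most $2\alpha$ copies.

Introduce variables for all the intermediate vectors in these products, and in the transposed product for $C^{\mathsf T}Y$. Write each equation as two inequalities. The new system has size $\tilde O(n)$, bounded entries, $O(\alpha)$ nonzero entries per row and column, and a solution of $\ell_1$-norm $\tilde O(n)$. An error $\eta$ in each of its constraints causes an error $O(\alpha\eta\log n)$ in (6).

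For any prescribed $\epsilon=1/\mathrm{polylog}\,n$, Lemma 10 therefore finds in $\tilde O(n)$ time a point $(F,D,Y,\sigma)$ that violates each constraint of (6) by at most $\epsilon$.

**Recovering a state.** Put $\pi=\sum_SY_S\mathbf 1_S/c(\partial S)$. Its scaled differences are $C^{\mathsf T}Y$, which is within $\epsilon$ of $D$ in each entry. Since $\|CF\|_\infty\le\epsilon$, Theorem 9 yields a flow of congestion at most $2\alpha\epsilon$ that meets the same demand as $(c_hF_h)_h$. Subtracting it leaves a circulation $f$.

The pair $f,\pi$ satisfies (4) up to $O(\alpha\epsilon)$, so it defines a state $y'=y+\dot y$. By (5), and because $\rho_j,s_j\ge1$, the true ratios $a'_j=x'_j/x_j$ and $b'_j=s'_j/s_j$ are within $O(\alpha\epsilon\log n)$ of $a_j$ and $b_j$. We take $\epsilon$ small enough that
$$a'_j,\,b'_j\ge-\tfrac1{10},\qquad a'_j+b'_j\ge\tfrac4{\rho_j}-\tfrac15,\qquad \sum_j\rho_j(a'_j+b'_j)\le\tfrac32\gamma .$$

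Return $(y+y')/2$. Its slacks are positive, and their product at gate $j$ is
$$\frac{\rho_j}4(1+a'_j)(1+b'_j)\ \ge\ \frac{\rho_j}4\cdot\frac9{10}\Bigl(\frac9{10}+\frac4{\rho_j}\Bigr)\ \ge\ 1 .$$
By (3), its gap is $\frac12\sum_j\rho_j(a'_j+b'_j)\le\frac34\gamma$.

To keep the numbers short, we round before forming $y'$. Round $\pi$, and the values of $f$ outside a spanning tree of $H$, to $O(\log n)$ binary places. Then restore conservation on the spanning tree. The extra error can be made smaller than $\epsilon$. ∎

### 4.3. The initial state and the final rounding

*Proof of Theorem 3.* Let $y^\circ$ be the promised feasible state, which the algorithm need not know. Summing the wire and gate equations of $y^\circ$ shows that the offsets sum to zero.

Let $\Lambda$ be the least power of two that is at least $4nU^2$. Add one register $Z$ that visits the gates in turn. At each gate, insert a MOVE from the wire leaving $\mathrm{hi}$ to $Z$, and then a MOVE from $Z$ to the wire leaving $\mathrm{lo}$. Both have constant $k=-10\Lambda$ and are placed before the offset of their wire. The enlarged network is connected and has $n'=3n$ gates. A new gate that transfers $x$ from $J$ to $I$ has slacks $x$ and $s=x+10\Lambda+I-J$.

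*Initial state.* Give each old gate inputs $0,0$ and outputs $\Lambda,-\Lambda$. If its outgoing wires have offsets $o$ and $o'$, let its two new gates transfer $\Lambda+o$ and $\Lambda-o'$. Both wires then arrive with value $0$.

The register $Z$ starts at $0$, stays within $[-2\Lambda,2\Lambda]$, and returns to $0$ because the offsets sum to zero. Each new gate has $x\in[\Lambda/2,2\Lambda]$ and $s\in[7\Lambda,15\Lambda]$. So all slacks are at least $\Lambda/2$, and all products $x_js_j$ lie in $[\Lambda^2,30\Lambda^2]$.

*Iteration.* Start with $\mu=\Lambda^2$. If the gap is below $16n'\mu$, divide $\mu$ by $4$. Otherwise apply Lemma 13. Both operations preserve the conditions $x_js_j\ge\mu$ and $\mathrm{gap}\le64n'\mu$. Stop when the gap is below $1/(2n')^2$, which takes $O(\log n)$ operations.

Throughout, $\mu\ge n^{-O(1)}$. By (3), applied with the initial state, all slacks remain at most $n^{O(1)}$. So Lemma 13 applies, and all values have $O(\log n)$ bits. Its conclusion can be checked in linear time, and we repeat any call that fails or exceeds its time bound.

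*Rounding.* Name the inputs so that $x_j\le s_j$. Then $\mathrm{in}_2\le\mathrm{in}_1$, $\mathrm{hi}=\mathrm{in}_1+x_j$ and $\mathrm{lo}=\mathrm{in}_2-x_j$, where $x_j<1/(2n')$. We seek $\theta\in[0,1)$ such that every gate has
$$\lfloor\mathrm{hi}+\theta\rfloor=\lfloor\mathrm{in}_1+\theta\rfloor,\qquad\lfloor\mathrm{lo}+\theta\rfloor=\lfloor\mathrm{in}_2+\theta\rfloor .$$
The excluded values of $\theta$ form at most $2n'$ arcs modulo $1$, of total length less than $1$. So a valid $\theta$ exists and can be found by sorting. Replace each port value $p$ by $\lfloor p+\theta\rfloor$. The wire equations survive because the offsets are integers, and every gate now sorts its inputs. This is an integral equilibrium of the enlarged network.

*Removing the new gates.* Return to the original names of the inputs. Extend $y^\circ$ by $Z=0$ and zero transfers. The extension is feasible, has gap at most $4nU^2\le\Lambda$, and has $s^\circ_j\ge9\Lambda$ at each new gate.

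By (3), our equilibrium satisfies $\sum_jx_js^\circ_j\le\Lambda$. The integer amount $x_j$ transferred by each new gate is therefore $0$. Deleting the new gates leaves an integral equilibrium of the given network. ∎

## 5. Sparse linear inequalities

In this section we prove Lemma 10. The notation is local to the section. The coordinate method of [3] would take $\tilde O(R^{3/2})$ time on this problem. We use multiplicative weights with a look-ahead term, in the spirit of [17], and let each coordinate be updated at its own pace.

We may assume that $R$ is large. Round the data to $O(\log R)$ binary places, and lower $b$ slightly so that the promised solution remains feasible. This is harmless because the output will have entries of size $\tilde O(R)$. Split each variable into two nonnegative ones, and let $x^*\ge0$ be the promised solution. Put
$$K=\begin{pmatrix}0&-A^{\mathsf T}\\A&0\end{pmatrix},\qquad p=\begin{pmatrix}0\\-b\end{pmatrix},\qquad z^*=\begin{pmatrix}x^*\\0\end{pmatrix}.$$
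After adjusting constants, the dimension and $\|z^*\|_1$ are at most $R$, and the entries of $K$ and $p$ lie in $[-1,1]$. Each row and column of $K$ has at most $d=\mathrm{polylog}\,R$ nonzero entries.

The matrix $K$ is skew-symmetric, and $Kz^*+p$ is nonnegative and orthogonal to $z^*$. Hence
$$\langle v-z^*,Kv+p\rangle=\langle v,Kz^*+p\rangle\ge0\qquad\text{for all }v\ge0.\tag{7}$$
It suffices to find $\bar v$ with $K\bar v+p\ge-\eta\mathbf 1$.

### 5.1. The process

Let $\psi$ be the piecewise linear function that equals $1$ on $(-\infty,0]$ and interpolates $\psi(k)=2^k$ at the integers $k\ge0$. Then $0\le\psi'\le\psi$ and $\psi(u)\ge2^u$. We choose the following parameters in order. The numbers $T$, $\beta$ and $\epsilon$ are powers of two.

- $B$ is a sufficiently large constant multiple of $R\log R$.
- $T=\mathrm{polylog}\,R$ satisfies $T\ge2(\log_2B)/\eta$.
- $L=O(\log R)$ is an integer for which the step length $\kappa=T/2^L$ is at most $R^{-6}$.
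- $\beta=1/\mathrm{polylog}\,R$ satisfies $\sqrt\beta\,d\,(3L+5)\le1/2$.
- $\epsilon=1/\mathrm{polylog}\,R$ is fixed in Section 5.3.

The process keeps two vectors $u$ and $w$, both zero at times $0$ and $1$. At each time $t\ge1$ they determine, coordinatewise,
$$v=w^+,\qquad g=Kv+p,\qquad h=g-(-w)^+/\beta,\qquad z=\psi(u)-1 .$$
The *target* $f$ is $z-\beta g$, rounded down to a multiple of $4^{-L}$. At time $0$ we set $v=z=h=f=0$ and regard every coordinate as just refreshed. For $t=1,\dots,2^L-1$ we do the following.

1. Set $u(t+1)=u(t)-\kappa h(t)$.
2. For each $i$, let $\tau$ be the number of steps since its last refresh, rounded down to a power of two. If $\kappa\tau\,(f_i(t)-w_i(t))^2\ge\epsilon$, *refresh* $i$ at time $t$ by setting $w_i(t+1)=f_i(t)$. Otherwise leave $w_i$ unchanged.

The output $\bar v$ is the average of $v(t)$ over these times.

For the analysis, let $t^*$ be the first time at which $\sum_i\psi(u_i)>B$, or $2^L$ if there is none. From $t^*$ on, freeze $u,w,f$ and set $h=0$. We will show that the bound $B$ is never exceeded.

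By induction, $\|w\|_\infty\le5B$ and $\|h\|_\infty=\tilde O(R)$ up to $t^*$. One step changes $u$ by $o(1)$, so $\sum_i\psi(u_i)\le2B$ at all times. Put
$$\mathcal E=\kappa\sum_t\|h(t)\|_2^2 .$$

### 5.2. The number of refreshes

**Lemma 14.** *The number of refreshes before $t^*$ is $O(T^2L)\,(B+\mathcal E)/\sqrt\epsilon$.*

*Proof.* Let $\omega(r)=\min(r,\sqrt r)$ for $r\ge0$. This function is increasing and subadditive. It satisfies $\omega(r)\le r^{2/3}$, and $\omega(\lambda r)\le\sqrt\lambda\,\omega(r)$ for $0\le\lambda\le1$.

A *dyadic interval of rank* $k\in\{0,\dots,L\}$ is a set of times $I=[j2^k,(j+1)2^k]\subseteq[0,2^L]$. Its *duration* is $|I|=\kappa2^k$. For a sequence $\phi$, let $\mathrm{osc}_I\phi$ be its maximum minus its minimum on $I$, and define
$$V(\phi)=\sum_{I\text{ dyadic}}\omega\bigl(\sqrt{|I|}\;\mathrm{osc}_I\phi\bigr).$$
Then $V$ is subadditive, and $V(\lambda\phi)\le\sqrt{|\lambda|}\,V(\phi)$ for $|\lambda|\le1$. Fix a coordinate $i$. We prove three estimates.

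*(a) Refreshes are controlled by the target.* Let $0=r_0<r_1<\cdots$ be the refresh times of $i$. Put
$$\tau_j=r_j-r_{j-1},\qquad \delta_j=|f_i(r_j)-f_i(r_{j-1})|,\qquad X_i=\sum_{j\ge1}\omega\bigl(\sqrt{\kappa\tau_j}\,\delta_j\bigr).$$
By the refresh rule, each term of $X_i$ is at least $\sqrt\epsilon$.

If $2^{k-1}<\tau_j\le2^k$, the window $[r_{j-1},r_j]$ overlaps at most two intervals of rank $k$ in positive length. Their terms in $V(f_i)$ together bound its term in $X_i$. Each interval of rank $k$ overlaps at most three such windows. Hence $X_i\le3V(f_i)$.

*(b) The sequence $w_i$ is controlled by the target.* Let $I=[t_1,t_2]$ have rank $k$. If there is no refresh $r_j\in[t_1,t_2)$ with $j\ge1$, then $w_i$ is constant on $I$. Otherwise let $r_j$ be the first one.

- If $\tau_j\le2^k$, every value of $w_i$ on $I$ is a value of $f_i$ on $I$ or on the preceding interval of rank $k$.
- If $\tau_j>2^k$, then $\mathrm{osc}_Iw_i\le\mathrm{osc}_If_i+\delta_j$ and $|I|\le\kappa\tau_j$.

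Each refresh is used at most once per rank. Therefore
$$V(w_i)\le2V(f_i)+(L+1)X_i\le(3L+5)V(f_i).$$

*(c) The variation of $z_i$.* For a dyadic interval $I=[t_1,t_2]$, put
$$a=\kappa\sum_{t_1\le t<t_2}\psi(u_i(t)),\qquad e=\kappa\sum_{t_1\le t<t_2}h_i(t)^2,\qquad P=\max_I\psi(u_i).$$
By Cauchy–Schwarz, $\mathrm{osc}_Ju_i\le\sqrt{|J|e}$ for every dyadic $J\subseteq I$. Since $\psi'\le\psi$, the value $\psi(u_i)$ varies by a factor less than $3$ on $J$ whenever $|J|e\le1$. Write $r=\sqrt{|I|}\,\mathrm{osc}_Iz_i$.

- If $|I|e\le1$, then $a\ge|I|P/3$ and $\mathrm{osc}_Iz_i\le P\sqrt{|I|e}$. So $r\le3a\sqrt e$, and $\omega(r)\le r^{2/3}\le3(a+e)$.
- If $|I|e>1$, note that $\kappa e\le1$. So the maximum $P$ is attained in a dyadic $J\subseteq I$ with $1/2<|J|e\le1$. Then $a\ge P/(6e)$, so $r\le6\sqrt T\,ae$ and $\omega(r)\le\sqrt r\le3T(a+e)$.

Summing over all intervals and coordinates gives
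$$\sum_iV(z_i)\le3T(L+1)(2TB+\mathcal E).$$

We now combine the estimates. The sequence $f_i$ is the sum of $z_i$, of the terms $-\beta K_{ij}v_j$, of one jump $-\beta p_i$ at time $1$, and of a rounding error. The last two contribute $O(TL)$ to $V$. Also $V(v_j)\le V(w_j)$. By (b),
$$\sum_iV(f_i)\le\sum_iV(z_i)+O(RTL)+\sqrt\beta\,d\,(3L+5)\sum_jV(f_j).$$
The last coefficient is at most $1/2$. By (c), $\sum_iV(f_i)=O(T^2L)(B+\mathcal E)$, and (a) finishes the proof. ∎

### 5.3. Correctness and running time

*Proof of Lemma 10.* Let $\zeta=w-(z-\beta g)$. The definitions give
$$v=z-\beta h+\zeta .$$

We first bound $\zeta$. At the $k$-th step after a refresh of $i$, if no new refresh occurs, then $\kappa(f_i-w_i)^2<2\epsilon/k$. At a refresh, $\kappa(f_i-w_i)^2=\tilde O(\kappa R^2)\le\epsilon$. So each window between refreshes, and each final window, contributes $O(\epsilon L)$. By Lemma 14,
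$$\kappa\sum_{1\le t<t^*}\|\zeta(t)\|_2^2=O(\sqrt\epsilon\,T^2L^2)(B+\mathcal E).$$
Fix $\epsilon=1/\mathrm{polylog}\,R$ so that this is at most $\frac12\beta^2(B+\mathcal E)$.

Next consider the potential
$$\Phi(u)=\sum_i\int_0^{u_i}\bigl(\psi(r)-1-z_i^*\bigr)\,dr,$$
whose gradient is $z-z^*$. Since $\langle v,(-w)^+\rangle=0$ and $z^*\ge0$, inequality (7) gives $\langle v-z^*,h\rangle\ge0$. Hence
$$\langle z-z^*,h\rangle\ge\beta\|h\|_2^2-\langle\zeta,h\rangle\ge\frac\beta2\|h\|_2^2-\frac1{2\beta}\|\zeta\|_2^2 .$$
A step changes $\Phi$ by $-\kappa\langle z-z^*,h\rangle$ plus a second-order term. The second-order terms total $\tilde O(\kappa R^4)\le1$. Summing over the steps, we obtain
$$\Phi(u(t^*))+\frac\beta4\mathcal E\le\frac B4+1 .$$

On the other hand, $\int_0^u\psi\ge\psi(u)-1$ for $u\ge0$, and the terms of $\Phi$ with $u_i<0$ are nonnegative. Since $u_i\le\log_2(2B)$, it follows that $\Phi(u)\ge\sum_i\psi(u_i)-R-2R\log_2(2B)$. By the choice of $B$,
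$$\sum_i\psi(u_i(t^*))+\frac\beta4\mathcal E\le\frac B4+1+R+2R\log_2(2B)\le B .$$

So the bound $B$ is never exceeded, and $\mathcal E\le4B/\beta$. By Lemma 14 there are $\tilde O(R)$ refreshes. Since $g\ge h$, the output satisfies
$$K\bar v+p\ \ge\ -\frac{u(2^L)}{T-\kappa}\ \ge\ -\frac{\log_2B}{T-\kappa}\,\mathbf 1\ \ge\ -\eta\mathbf 1 .$$

Finally, we simulate only the refreshes. While $w_i$ and $g_i$ are unchanged, $u_i$ is linear in time, so $f_i$ is monotone. The rounded age $\tau$ takes $O(L)$ values, and for each of them the rule asks whether $f_i$ lies outside a fixed interval. Thus $O(L)$ binary searches find the next refresh of $i$, assuming that $g_i$ does not change first. In these searches we cap $\psi$ at $2B$, which does not affect the actual run.

Keep the resulting times in a priority queue, and process simultaneous refreshes together. A refresh changes one entry of $w$ and at most $d$ entries of $g$. For these coordinates we update $u_i$ and the running sum of $v_i$, and recompute the next refresh time. All numbers have $O(\log R)$ bits, so the total time is $\tilde O(R)$. ∎

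## 6. Conclusion

For strict preferences, we showed that a maximum size popular critical many-to-many matching can be computed in randomized near-linear time. This is optimal up to polylogarithmic factors. The result covers popular maximum matchings, and it extends to polynomially bounded integer utilities.

The exponent of the logarithm is large, and we do not claim that the algorithm is practical. Randomness enters only through Theorem 9. It remains open whether a simple proposal-based algorithm achieves the same bound, and whether the method extends to the matroid constraints of [5].

## References

1. K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.
2. F. Brandl and T. Kavitha. Two problems in max-size popular matchings. *Algorithmica* 81, 2019.
3. Y. Carmon, Y. Jin, A. Sidford and K. Tian. Coordinate methods for matrix games. *FOCS*, 2020. arXiv:2009.08447.
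4. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
5. G. Csáji, T. Király, K. Takazawa and Y. Yokoi. Popular maximum-utility matchings with matroid constraints. arXiv:2407.09798, 2024.
6. T. Feder, N. Megiddo and S. Plotkin. A sublinear parallel algorithm for stable matching. *Theoretical Computer Science* 233, 2000.
7. D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.
8. P. Gärdenfors. Match making: assignments based on bilateral preferences. *Behavioral Science* 20, 1975.
9. C.-C. Huang and T. Kavitha. Popularity, mixed matchings, and self-duality. *Mathematics of Operations Research* 46, 2021.
10. T. Kavitha. A size-popularity tradeoff in the stable marriage problem. *SIAM Journal on Computing* 43, 2014.
11. T. Kavitha. Matchings, critical nodes, and popular solutions. *FSTTCS*, 2021.
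12. T. Kavitha and K. Makino. Perfect matchings and popularity in the many-to-many setting. arXiv:2411.00384, 2024.
13. M. Kojima, S. Mizuno and A. Yoshise. A primal-dual interior point algorithm for linear programming. In *Progress in Mathematical Programming*, Springer, 1989.
14. M. Nasre and P. Nimbhorkar. Popular matchings with lower quotas. *FSTTCS*, 2017.
15. M. Nasre, P. Nimbhorkar, K. Ranjan and A. Sarkar. Popular critical matchings in the many-to-many setting. arXiv:2206.12394, 2022.
16. M. Nasre and A. Rawat. Popularity in the generalized hospital residents setting. arXiv:1609.07650, 2016.
17. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization* 15, 2004.
18. R. Peng. Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time. *SODA*, 2016. arXiv:1411.7631.
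19. H. Räcke, C. Shah and H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. *SODA*, 2014.
20. J. Sherman. Nearly maximum flows in nearly linear time. *FOCS*, 2013.
21. A. Subramanian. A new approach to stable matching problems. *SIAM Journal on Computing* 23, 1994.
22. C.-P. Teo and J. Sethuraman. The geometry of fractional stable matchings and its applications. *Mathematics of Operations Research* 23, 1998.
23. *Maximum flow and minimum-cost flow in near-linear time.* Preprint, arXiv:2612.21496, 2026.
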